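# Constraint Geometry and the Stability of Distributed Zeroth-Order Optimization with Norm-Sign Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm-sign compressor contracts in the maximum norm, whereas the compressed distributed stochastic zeroth-order algorithm (Com-DSZO) projects in the Euclidean norm. We determine when the two are compatible. On a Euclidean ball in $\mathbb R^d$, the critical consensus step size has order $d^{-1/2}$: above it, two agents with identical linear losses can fail to converge with probability one. On boxes, simplices and $\ell_1$-balls, a dimension-independent step size is stable. Without projection, the critical step size over all norms and networks has order exactly $1/\log\log d$. Finally, we give a variant whose step size is independent of the dimension, norm, network and constraint set.

## I. Introduction

In distributed optimization, agents minimize an average of private losses by exchanging messages with their neighbors. To shorten the messages, Choco-Gossip [2] compresses the difference between a state and a public reference, and damps the averaging by a consensus step size $\gamma$. For Euclidean contractions with parameter $\omega$, a step size of order $\omega$ is admissible [3]. Rescaled contractions were treated in [4], [5], projections in [6], and nearly optimal regret bounds in [7].

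Hua, Liu, Hong and Ren [1] combine rescaled compressors, projections and two-point gradient estimates in Com-DSZO. Their example of a non-contractive operator is the norm-sign compressor. Multiplied by a gain $\psi$, it is a Euclidean contraction only if $\psi<4/d$, and then $\omega\le 1/d$. Yet their experiment, on a Euclidean ball, uses $d=10$ and $\psi=0.5$. At that gain the operator still contracts in the maximum norm. *Is such a contraction enough, and does the answer depend on the constraint set?*

Non-Euclidean compression has been studied with dynamic scaling [3] and with a central server [8]. Constraints are known to break methods that quantize the gradient direction without a reference variable [9]. Repeating the norm-sign compressor $\mathcal O(\log d)$ times, as in [10], restores Euclidean contraction but multiplies the communication accordingly. To our knowledge, the effect of the constraint set on the admissible $\gamma$ has not been determined. Our contributions are as follows.

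1. For the norm-sign compressor with fixed gain, $\gamma\lesssim d^{-1/2}$ suffices on every convex set, compared with the order $1/d$ given by Euclidean theory. This is sharp on every smooth, strictly convex body (Theorem 1).
2. On boxes, simplices and $\ell_1$-balls, the admissible step size does not shrink with the dimension (Theorem 2). Without projection, the sharp order over all norms and networks of $n$ agents is $1/\log\log\min\{n,d\}$ (Theorem 3).
3. A variant with lazy projection and a predictive reference removes all these restrictions, using one message per iteration. With norm-sign messages and a fixed spectral gap, its error is $\mathcal O\big(\sqrt{(d/n+\sqrt d\log d)/T}\big)$ (Theorem 4).

*Notation:* $\|\cdot\|$ is a norm on $\mathbb R^d$, scaled so that $\|x\|\le\|x\|_2\le\kappa\|x\|$. For a matrix $X$ with rows $x_1,\dots,x_n$, put $\|X\|^2=\sum_i\|x_i\|^2$. The average row is $\bar x$, and $\bar X=\mathbf 1\bar x^{\mathsf T}$. An $n\times n$ matrix acting on such $X$ carries the induced norm. For a random sequence and a horizon $T$, put
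$$[\![X]\!]^2=\sum\nolimits_{k=0}^{T-1}\mathbb E\|X_k\|^2,$$
and define $[\![X]\!]_F$ likewise with the Frobenius norm. Sequences vanish at negative times, $(SX)_k=X_{k-1}$, and $\Delta=I-S$. Unless stated otherwise, $c,C>0$ are absolute constants.

## II. Problem Formulation and Preliminaries

### A. Stochastic Distributed Constrained Optimization

The agents minimize $f=\frac1n\sum_i f_i$ over $\Omega$, where $f_i(x)=\mathbb E F_i(x,\xi_i)$. The optimal value is $f^*$.

**Assumption 1.** The weight matrix $W$ is nonnegative, symmetric and stochastic, with $\delta=1-\lambda_2(W)\in(0,1]$.

**Assumption 2.** The set $\Omega$ is closed and convex, and lies between the centered Euclidean balls of radii $\underline R$ and $\bar R$. Each $F_i(\cdot,\xi)$ is convex and $L_f$-Lipschitz for $\|\cdot\|_2$.

### B. Stochastic Gradient Estimation

Let $K=(1-\epsilon)\Omega$ and $0<\mu\le\epsilon\underline R$. For $x\in K$ and $u$ uniform on the unit sphere, consider
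$$g_i=\frac d\mu\big(F_i(x+\mu u,\xi)-F_i(x,\xi)\big)u,\qquad 
g_i^{\rm s}=\frac d{2\mu}\big(F_i(x+\mu u,\xi)-F_i(x-\mu u,\xi)\big)u .$$
Samples are independent across agents and iterations. Both estimators have mean $\nabla f_i^\mu(x)$, where $f_i^\mu$ averages $f_i$ over a ball of radius $\mu$ [11], [12]. This function is convex, $L_f$-Lipschitz and within $\mu L_f$ of $f_i$. Also $\|g_i\|_2\le dL_f$.

The scalar factor in $g_i^{\rm s}$ is odd and $dL_f$-Lipschitz in $u$. By concentration on the sphere, its fourth moment is at most $Cd^2L_f^4$ [12]. Since $\mathbb E\|u\|_\infty^4\le C(\ln(2d)/d)^2$, Cauchy–Schwarz gives
$$\mathbb E\|g_i^{\rm s}\|_2^2\le CdL_f^2,\qquad \mathbb E\|g_i^{\rm s}\|_\infty^2\le CL_f^2\ln(2d).\tag{1}$$

### C. Compression operators

We absorb the gain into the compressor and write $\mathcal Q=\psi\mathcal C$. Each call uses fresh randomness.

**Assumption 3.** For some $\theta\in(0,1]$ and all $x$, $\ \mathbb E\|\mathcal Q(x)-x\|^2\le(1-\theta)^2\|x\|^2$.

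**Example 1 (Norm-sign compressor).** Let $\mathcal Q(x)=\frac\psi2\|x\|_\infty\operatorname{sgn}(x)$ with $\psi\in(0,1]$. Checking each coordinate shows that Assumption 3 holds in the maximum norm with $\theta=\psi/2$. Here $\kappa=\sqrt d$. At $x=(1,s,\dots,s)$ with $s\downarrow0$, the squared Euclidean error tends to $1-2\theta+d\theta^2$. This gives the restrictions $\psi<4/d$ and $\omega\le1/d$ quoted above.

## III. Distributed Zeroth-Order Algorithms with Compressed Communication

Throughout, $0<\gamma\le1/4$, $A=\gamma(I-W)$ and $P=I-A$. With $\mathcal Q$ and the Euclidean projection $\Pi_K$ acting on rows, Com-DSZO [1] reads
$$\hat X_{k+1}=\hat X_k+\mathcal Q(X_k-\hat X_k),\qquad X_{k+1}=\Pi_K\big[X_k-A\hat X_{k+1}+U_k\big].\tag{2}$$
Here $\hat X_0=0$, $X_0\in K^n$, and $U_k=-\eta_kG_k$, where $G_k$ has rows $g_i(x_{i,k})$.

Algorithm 1 changes this loop in two ways. It projects only to form query points, as in dual averaging [13]. It also lets the reference predict its own motion, a classical device of predictive coding.

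> **Algorithm 1: Lazy predictive Com-DSZO**
>
> **Initialize:** $z_{i,0}=\hat z_{i,0}=m_{i,0}=0$.
>
> **For** $k=0,1,\dots$, each agent $i$:
> 1. Sets $x_{i,k}=\Pi_K[z_{i,k}]$ and forms $g_i^{\rm s}(x_{i,k})$.
> 2. Sends $q_{i,k}=\mathcal Q(z_{i,k}-\hat z_{i,k}-m_{i,k})$ to its neighbors.
> 3. Sets $\hat z_{i,k+1}=\hat z_{i,k}+m_{i,k}+q_{i,k}$ and $m_{i,k+1}=m_{i,k}+\frac\theta8q_{i,k}$.
> 4. Sets $z_{i,k+1}=z_{i,k}-\gamma\sum_jW_{ij}(\hat z_{i,k+1}-\hat z_{j,k+1})-\eta g_i^{\rm s}(x_{i,k})$.

Step 3 is linear, so two stored vectors suffice to track the weighted sums of the neighbors' $\hat z_j$ and $m_j$.

## IV. Main Results

Assumptions 1–3 are in force. Let $E_k=\hat X_{k+1}-X_k$ be the compression error. The innovation $V_k=X_k-\hat X_k$ satisfies $V=\Delta X-SE$. Since $[\![E]\!]\le(1-\theta)[\![V]\!]$,
$$\theta[\![E]\!]\le[\![\Delta X]\!].\tag{3}$$

We call (2) **stable** if there is a finite $\Gamma$ such that
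$$[\![E]\!]_F\le\Gamma\big(\|X_0\|_F+[\![U]\!]_F\big)$$
for all $T$, all $X_0\in K^n$, and all nonanticipating square-integrable inputs $U$. This is the type of estimate on which [1] relies. The definition applies to any closed convex $K$, including $\mathbb R^d$.

**Lemma 1.** Suppose (2) is stable. With $\eta_k=T^{-1/2}$, Com-DSZO satisfies
$$\frac1T\sum_{k<T}\mathbb Ef(\bar x_k)-f^*\le\mathcal O(T^{-1/2})+L_f(2\mu+\epsilon\bar R).$$
If instead $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$, and $f^\mu$ has a unique minimizer on $K$, then every agent converges to it almost surely.

The proof is in Appendix A.

### A. Convergence analysis for smooth constraint sets

**Theorem 1.**

1. If $\gamma\le\theta/(8\kappa)$, then (2) is stable for every closed convex $K$. For the norm-sign compressor, the condition is $\gamma\le\psi/(16\sqrt d)$.
2. Consider the norm-sign compressor with $\psi\in(0,1]$, $\psi\ne3-\sqrt5$. There are constants $C_\psi,d_\psi$ with the following property. Let $d\ge d_\psi$ and $\gamma\ge C_\psi/\sqrt d$, and let $K$ be strictly convex with $C^1$ boundary. Then there are a two-agent network, a common stochastic linear loss with unique minimizer $z$ on $K$, and $r_0>0$ such that Com-DSZO satisfies
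$$\limsup_{k\to\infty}\max_i\|x_{i,k}-z\|_2\ge r_0\quad\text{almost surely.}$$
This holds for every $X_0\in K^2$ and every sequence $\eta_k\downarrow0$ with $\sum\eta_k=\infty$ and $\eta_{k+1}/\eta_k\to1$.

The failure comes from an amplifying cycle. A projection moves mainly one coordinate. The compressor copies the size of that movement to all coordinates. Averaging then pushes an agent out of $K$ by about $\gamma\sqrt d$ times as much.

To make this precise, put
$$m=d-1,\qquad \nu=(1,m^{-1/2},\dots,m^{-1/2}),\qquad \|\nu\|_2^2=2 .$$
Let $z$ be the boundary point with outer normal $\nu$. Let $h$ be the signed distance to $\partial K$, positive outside, divided by $\sqrt2$. This function is convex and has gradient $\nu/2$ at $z$, so its subgradients near $z$ are close to $\nu/2$. Hence for every $\zeta>0$ there is a ball $\mathcal N$ around $z$ on which
$$\big|h(y')-h(y)-\tfrac12\langle\nu,y'-y\rangle\big|\le\zeta\|y'-y\|_2,\qquad \Pi_K[y]=y-h(y)_+\nu_y,\quad\|\nu_y-\nu\|_2\le\zeta .\tag{4}$$
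For two agents $i\ne i'$, put $\beta=\gamma W_{12}$. Let $u_{i,k}$, $v_{i,k}$ and $e_{i,k}$ be the rows of $U_k$, $V_k$ and $E_k$. The point before projection is
$$y_{i,k+1}=x_{i,k}-\beta(\hat x_{i,k+1}-\hat x_{i',k+1})+u_{i,k}.$$
The next lemma, proved in Appendix B, shows that one arbitrarily small inward push starts the cycle.

**Lemma 2.** For $\psi$ as in Theorem 1(2), take $\lambda=\lambda(\theta)$ sufficiently large, $m\ge\lambda^{10}$, $\beta=2\lambda/(\theta\sqrt m)$, and $\zeta=\zeta(\theta,d)$ sufficiently small. Suppose that at some time, relabeled $0$, and for some $t_0>0$,
$$\max\big\{\|v_{2,0}+t_0\nu\|_\infty,\ \|v_{1,0}\|_\infty,\ \|\hat x_{1,0}-\hat x_{2,0}\|_\infty\big\}\le\zeta t_0,\qquad |h(x_{i,0})|\le2t_0 .$$
If $\|u_{i,k}\|_2\le\zeta2^kt_0$ for all $k\ge0$, then some $x_{i,k}$ or $y_{i,k+1}$ with $k\ge0$ lies outside $\mathcal N$.

*Proof of Theorem 1(1).* We use a descent argument of the kind introduced for EF21 [14]. Put $D_k=X_{k+1}-X_k$ and $\Phi(X)=\frac12\langle X,AX\rangle$. The projection inequality, tested at $X_k$, gives
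$$\langle D_k+AX_k+AE_k-U_k,D_k\rangle\le0.$$
Since $\|A\|_2\le2\gamma$,
$$\Phi(X_{k+1})-\Phi(X_k)\le-(1-\gamma)\|D_k\|_F^2+\|D_k\|_F\big(2\gamma\|E_k\|_F+\|U_k\|_F\big).$$
By (3), $[\![E]\!]_F\le\frac\kappa\theta(\|X_0\|_F+[\![D]\!]_F)$. Summing and using $\gamma\le\theta/(8\kappa)$ yields
$$\tfrac58[\![D]\!]_F^2\le\tfrac18\|X_0\|_F^2+[\![D]\!]_F\big(\tfrac14\|X_0\|_F+[\![U]\!]_F\big).$$
Thus $[\![D]\!]_F\le\|X_0\|_F+2[\![U]\!]_F$, and (2) is stable with $\Gamma=2\kappa/\theta$. ∎

*Proof of Theorem 1(2).* Take the parameters of Lemma 2, with $\lambda$ large enough that $7\beta\le\theta$. If $\gamma\ge6\lambda/(\theta\sqrt d)$, we may set $W_{12}=\beta/\gamma\le1/2$.

Let $\zeta_1>0$ be small in terms of $\theta,d,\zeta$, and put $p=\beta\zeta_1/(64d)$. Let $F_i(x,\xi)=\langle\xi,x\rangle$. Here $\xi=0$ with probability $1-p$, and otherwise $\xi$ is uniform on the unit ball centered at $-\nu/2$. Then $f(x)=-\frac p2\langle\nu,x\rangle$ is minimized on $K$ at $z$.

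The estimates $g=d\langle\xi,u\rangle u$ are i.i.d., with $\|g\|_2\le2d$ and $\mathbb E\|g\|_2\le2dp$. They have an atom at zero. Their support contains every $w$ with $0<\|w\|_2\le2$, as one sees by taking $u=w/\|w\|_2$ and $\xi=w/d$.

Let $\mathcal E$ be the event that all $x_{i,k}$ and $y_{i,k}$ lie in $\mathcal N$ from a fixed time $k_0$ on. We show that $\mathbb P(\mathcal E)=0$. Define
$$s_k=\|v_{1,k}\|_\infty+\|v_{2,k}\|_\infty+2\|x_{1,k}-x_{2,k}\|_\infty,\qquad a_k=-h(\bar x_k),\qquad\varphi_{i,k}=x_{i,k+1}-y_{i,k+1}.$$
Averaging moves the agents by $\mp\beta(x_{1,k}-x_{2,k}+e_{1,k}-e_{2,k})$, and $v_{i,k+1}=x_{i,k+1}-x_{i,k}-e_{i,k}$. The triangle inequality and $1-\theta+6\beta\le1-\beta$ give
$$s_{k+1}\le(1-\beta)s_k+3\sum\nolimits_i\big(\|u_{i,k}\|_2+\|\varphi_{i,k}\|_2\big).\tag{5}$$
Moreover, $\|y_{i,k+1}-\bar x_k\|_2\le\sqrt d\,s_k+\|u_{i,k}\|_2$. Hence no projection occurs at step $k$ if
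$$a_k\ge\sqrt d\,s_k+\max\nolimits_i\|u_{i,k}\|_2.\tag{6}$$

*Step 1: The errors are small infinitely often.* On $\mathcal E$, (4) gives $\langle\nu,\varphi_{i,k}\rangle\le-\|\varphi_{i,k}\|_2$ for $k\ge k_0$. The average $\bar x_k$ is bounded and moves by $\frac12\sum_i(u_{i,k}+\varphi_{i,k})$. Therefore
$$\sum_{k<T,\,i}\|\varphi_{i,k}\|_2\le\mathcal O(1)+\sqrt2\sum_{k<T,\,i}\|u_{i,k}\|_2.$$
Summing (5) gives $\beta\sum_{k<T}s_k\le\mathcal O(1)+8\sum_{k<T,i}\eta_k\|g_{i,k}\|_2$. By the strong law for weighted sums of bounded independent variables,
$$\liminf s_k/\eta_k\le32dp/\beta<\zeta_1$$
almost surely on $\mathcal E$.

*Step 2: The agents return to the boundary.* Put $B=24d/\beta$ and $H=\sqrt dB+2d$. Call time $k$ *ready* if
$$a_k\le H\eta_k\quad\text{and}\quad s_k\le\max\{\zeta_1\eta_k,\ a_k/\sqrt d\}.$$
Take $k$ with $s_k\le\zeta_1\eta_k$, so large that $\eta_{j+1}\ge(1-\beta/2)\eta_j$ for $j\ge k$. If $k$ is not ready, let $\tau>k$ be the first time with $a_\tau\le H\eta_\tau$.

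Induction using (5) and (6) shows that no projection occurs in steps $k,\dots,\tau-1$, and that $s_j\le B\eta_j$ for $k\le j\le\tau$. If $\tau$ were infinite, the strong law would give $\langle\nu,\bar x_j\rangle\to\infty$, which is impossible. Finally,
$$a_\tau\ge(H-2d)\eta_{\tau-1}\ge\sqrt d\,s_\tau,$$
so $\tau$ is ready. Thus, almost surely on $\mathcal E$, infinitely many times are ready.

*Step 3: A ready time can start the cycle.* At a large ready time $k$, put $\eta=\eta_k$. Consider the following inputs, as long as the trajectory stays in $\mathcal N$.

- Use zero inputs until $s\le\zeta_1\eta$. If this phase is needed, then $a\ge\sqrt d\,s$. So $a$ stays constant and $s$ decays geometrically.
- Use inputs within $\zeta_1\eta/4$ of $\zeta_1\eta\nu$ until $a\le(12\sqrt d/\beta+2)\zeta_1\eta$. By (4)–(6), no projection occurs, $s\le12\zeta_1\eta/\beta$, and $a$ falls by at least $\zeta_1\eta/2$ per step.
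- For one step, use $u_1=0$ and $u_2$ within $\zeta_1\eta$ of $-\eta\nu$. For small $\zeta_1$, the resulting state satisfies the hypotheses of Lemma 2 with $t_0=\eta$.
- Use zero inputs for $\lceil\log_2(2d/\zeta)\rceil$ steps. All later inputs satisfy the bound in Lemma 2 automatically.

The number of prescribed steps is bounded independently of $k$. Each has conditional probability bounded below, because $\eta_j/\eta_k\to1$ on windows of bounded length. Lemma 2 therefore gives $\mathbb P(\mathcal E\mid\mathcal F_k)\le1-\pi_0$ at all large ready times. Here $\mathcal F_k$ is the history and $\pi_0>0$ is fixed.

By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\mathcal F_k)\to1$ almost surely on $\mathcal E$. Hence $\mathbb P(\mathcal E)=0$ for every $k_0$.

Finally, if $\limsup\max_i\|x_{i,k}-z\|_2<r_0$, then $\limsup\|v_{i,k}\|_\infty\le2r_0/\theta$. For sufficiently small $r_0$, all $x_{i,k}$ and $y_{i,k}$ then eventually lie in $\mathcal N$. This has probability zero. ∎

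**Remark 1.** For $\eta_k=1/(k+1)$, the same problem is solved almost surely when $\gamma\le\psi/(16\sqrt d)$, by Lemma 1. Theorem 1 does not contradict the guarantees stated in [1], which require a much smaller $\gamma$. The constant $d_\psi$ is large, and we make no claim about the experiment with $d=10$.

### B. Convergence analysis for other constraint sets

Define
$$\Lambda(K)=\sup_{x\in K,\ w\ne0}\frac{\|\Pi_K[x+w]-x\|}{\|w\|},\qquad \ell=\ln\big(16\min\{n,d\}\big).$$

**Theorem 2.** Recursion (2) is stable if
$$\gamma\le\frac{c\,\theta}{\Lambda(K)\,\ell\ln(\ell/\delta)}.$$
In the maximum norm, $\Lambda=1$ for coordinate boxes. For translates and dilates of the $\ell_1$-ball and of the simplex $\{x\ge0:\sum_jx_j\le1\}$, one has $\Lambda\le2$.

**Theorem 3.** Let $K=\mathbb R^d$.

1. For every norm and network, (2) is stable if $\gamma\le c\,\theta/\ln\ell$.
2. Let $N$ exceed an absolute constant, $\theta\le1/2$, and $\gamma\ge C\theta/\ln\ln N$. There are $n,d\le N$, a network, an initial state, and a deterministic compressor satisfying Assumption 3 in the maximum norm, such that $E_k$ grows exponentially with $U=0$.

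The proofs, in Appendices D and E, use the following lemma from Appendix C.

**Lemma 3.** For every norm, $\alpha_t=\|AP^t\|$ satisfies
$$\alpha_t\le\min\Big\{2\gamma,\ \sqrt{\tfrac{2\gamma}{t+1}},\ \tfrac{4\ell}t\Big\}.$$
Moreover,
$$\sum_{t\ge0}\|AP^t\|\le C\ell\ln(\ell/\delta),\qquad\sum_{t\ge0}\|A^2P^t\|\le C\gamma\ln\ell,\qquad\sum_{t\ge0}\|A^3P^t\|\le36\gamma^2 .$$

**Remark 2.** On a fixed network, Theorem 2 allows a step size independent of $d$ for the $\ell_1$-ball. Theorem 1 rules this out for the Euclidean ball, already with two agents. The compressor in Theorem 3(2) is specially constructed. Whether the norm-sign compressor itself needs the doubly logarithmic factor remains open.

### C. Com-DSZO with lazy projection and prediction

The last sum in Lemma 3 does not depend on the dimension. The predictor in Algorithm 1 makes this sum govern the feedback.

**Theorem 4.** Put $\chi=\kappa\sqrt d$ in general, and $\chi=\sqrt d\ln(2d)$ for the maximum norm. Let
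$$\Psi=\frac dn+\frac1{\theta\delta}+\sqrt{\frac d{\theta\delta}}+\frac\chi\theta .$$
With $\gamma=\theta/50$ and $\eta=\bar R/(L_f\sqrt{\Psi T})$, Algorithm 1 satisfies
$$\frac1T\sum_{k<T}\mathbb Ef(\bar x_k)-f^*\le CL_f\bar R\sqrt{\frac\Psi T}+L_f(2\mu+\epsilon\bar R).$$

The proof is in Appendix F.

**Remark 3.** For norm-sign messages, the bound stated in [1], with its value $\omega=d^{-2}$, is of order $d^6/\sqrt T$. The regret bound in [7] has a factor $\omega^{-1/2}\ge\sqrt d$ before any cost of gradient estimation. In Theorem 4 with $\psi=1$, compression adds only $\mathcal O(\sqrt d\log d)$ to $\Psi$. The reason is that spherical directions are small in the maximum norm. Unlike [7], we do not accelerate the dependence on $\delta$.

## V. An Exactly Solvable Example

Theorem 1 concerns the iterates. In place of a simulation, we give an instance on which the time-averaged loss also fails to converge to $f^*$.

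*Optimization task:* Let $K$ be the convex hull of $\pm\nu$ and the centered ball of radius $1/2$. The losses are arbitrary.

*Network and algorithm:* Take $n=2$, $W_{12}=1/2$ and $x_{1,0}=-x_{2,0}=\nu$. Use the norm-sign compressor with any $\psi\in(0,1]$. Assume $\gamma\theta^2\sqrt d\ge16$ and $\eta_kdL_f\le1$.

*Result:* For all $k$ and all samples,
$$x_{1,k}=-x_{2,k}=(-1)^k\nu,\qquad \hat x_{1,k+1}=-\hat x_{2,k+1}=(-1)^kb_k\mathbf 1,$$
where $b_{-1}=0$ and $b_k=\theta-(1-\theta)b_{k-1}\in[\theta^2,\theta]$.

Indeed, the first agent's innovation is $(-1)^k(\nu+b_{k-1}\mathbf 1)$, which gives the recursion for $b_k$. Up to sign, each agent then projects $-\nu-w$, where $w=\gamma b_k\mathbf 1-2\nu-u$ and $\|u\|_2\le1$. With $t=\gamma b_k\sqrt d\ge16$,
$$\langle w,\nu\rangle\ge t-6\ge\tfrac12(t+4)\ge\tfrac12\|w\|_2 .$$
Thus $-\nu$ minimizes $\langle w,\cdot\rangle$ on $K$, so it is the projection. Consequently $\bar x_k=0$ forever, whatever the losses are.

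## Appendix

We use two elementary facts. Write $N_*=\min\{n,d\}$.

**Fact 1.** A nonnegative doubly stochastic matrix has $\|M\|\le1$, by convexity. Every real matrix satisfies $\|M\|\le\sqrt{N_*}\|M\|_2$. The factor $\sqrt d$ follows from John's theorem, and the factor $\sqrt n$ from $\|M\|\le\|M\|_F$.

**Fact 2.** The operator $\sum_tM_tS^t$ has gain at most $\sum_t\|M_t\|$ in $[\![\cdot]\!]$. The operator $\sum_tAP^tS^t$ has gain at most $1$ in $[\![\cdot]\!]_F$, because on each eigenspace of $A$ its kernel is nonnegative with sum at most $1$.

### A. Proof of Lemma 1

Let $x^\circ$ minimize $f^\mu$ on $K$, and put $R_k=X_k-\mathbf 1(x^\circ)^{\mathsf T}$. Nonexpansiveness and $2A^2\preceq A$ give
$$\|R_{k+1}\|_F^2\le\|R_k\|_F^2-\langle X_k,AX_k\rangle+\langle E_k,AE_k\rangle-2\eta_k\langle G_k,R_k\rangle+2\eta_k^2\|G_k\|_F^2 .$$
The conditional mean of $\langle G_k,R_k\rangle$ is at least $n(f^\mu(\bar x_k)-f^\mu(x^\circ))-L_f\sqrt n\|X_k-\bar X_k\|_F$. Conditioning on everything before $G_k$ is drawn, Young's inequality gives
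$$\begin{aligned}\mathbb E_k\|R_{k+1}\|_F^2\le{}&\|R_k\|_F^2-2n\eta_k\big(f^\mu(\bar x_k)-f^\mu(x^\circ)\big)-\tfrac{\gamma\delta}2\|X_k-\bar X_k\|_F^2\\&+2\gamma\|E_k\|_F^2+2nL_f^2\big(d^2+\tfrac1{\gamma\delta}\big)\eta_k^2 .\end{aligned}$$
Stability gives $[\![E]\!]_F^2=\mathcal O(1+\sum_{k<T}\eta_k^2)$. Summing, and comparing $x^\circ$ with $(1-\epsilon)x^*$ for a minimizer $x^*$ of $f$, proves the first claim.

For the second, the Robbins–Siegmund theorem shows that almost surely $\|R_k\|_F$ converges and both subtracted terms are summable. Hence $R_k\to0$ along a subsequence, and so along the whole sequence. ∎

### B. Proof of Lemma 2

Suppose the trajectory stays in $\mathcal N$. Call the last $m$ coordinates of a vector its *tail*. Here $O(\cdot)$ denotes a maximum-norm bound whose constant depends only on $\theta$. Note that $\beta=O(\lambda^{-4})$ and $\beta\sqrt m=O(\lambda)$.

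We construct by induction a *leader* $i_k$, a size $t_k$ and a sign $\sigma_k\in\{\pm1\}$ such that:

- For $k\ge1$, only the leader is projected, $h(y_{i_k,k})=t_k$, and $\lambda/2\le t_k/t_{k-1}\le2\lambda$.
- Every tail coordinate of $v_{i_k,k}$ has sign $\sigma_k$.

This forces $t_k\to\infty$, a contradiction. The induction starts with $i_0=2$ and $\sigma_0=-1$.

At step $k$, all terms involving $\zeta$, including the inputs, are bounded by $\zeta t_k$ times a constant depending on $\theta$ and $d$. Choose $\zeta$ to make them smaller than $t_k/m$. They are then absorbed in the errors below. Assume the claims hold through time $k$.

*Sizes.* Let $L_j=\sum_i\|v_{i,j}\|_\infty+\|\hat x_{1,j}-\hat x_{2,j}\|_\infty$. For $j<k$ the updates give $L_{j+1}\le3L_j+2t_{j+1}$, so $L_j\le3t_j$ for $j\le k$. Consequently $v_{i_k,k}=-t_k\nu+O(t_k/\lambda)$. The other innovation and $\hat x_{1,k}-\hat x_{2,k}$ are $O(t_k/\lambda)$. With $i=i_k$, it follows that
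$$\hat x_{i,k+1}-\hat x_{i',k+1}=\theta t_k(-1,\sigma_k\mathbf 1)+O(t_k/\lambda).\tag{7}$$

*The next leader.* Step $j<k$ increases either $|h(x_{\cdot,j})|$ by at most $O(\lambda t_j)$. Summing gives $|h(x_{\cdot,k})|=O(t_k)$. By (4), (7) and $\beta\theta\sqrt m/2=\lambda$,
$$h(y_{i,k+1})=-\sigma_k\lambda t_k+O(t_k),\qquad h(y_{i',k+1})=\sigma_k\lambda t_k+O(t_k).$$
Thus exactly one agent is projected, and $t_{k+1}=\lambda t_k(1+O(1/\lambda))$. The leader stays the same if $\sigma_k=-1$ and changes if $\sigma_k=+1$.

*The next sign.* Suppose the new leader last led at time $j=k+1-l$, with $l\le3$. Its displacements since then are $O(\lambda^{-4}t_k)=O(t_j/\lambda)$, apart from the first coordinate of the final projection. Omitting that contribution, its innovations are
$$v_{j+r}=-t_j\big((1-\theta)^r,\ \sigma_jc_r\mathbf 1\big)+O(t_j/\lambda),\qquad1\le r\le l,$$
where
$$c_1=\theta,\qquad c_2=\theta^2,\qquad c_3=\theta\big(\theta-(1-\theta)^2\big).$$
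This follows by applying $v\mapsto v-\mathcal Q(v)$ successively. The map is Lipschitz on each open orthant, and $0<c_r\le(1-\theta)^r$ for $r=1,2$.

Since $\psi\ne3-\sqrt5$, we have $c_3\ne0$. So the tail has a common sign when $\lambda$ is large. For $l=1$ this sign is $-\sigma_k=+1$. No agent therefore leads three times in a row, which justifies $l\le3$.

The remaining case is the first lead of agent 1, at time $2$. There $v_{1,1}=O(\beta t_0)$. By (7), each tail coordinate of $v_{1,2}$ equals
$$\beta\theta t_1-\frac{t_2}{\sqrt m}+O(\beta t_0)=\frac{\lambda t_1}{\sqrt m}\big(1+O(1/\lambda)\big)>0 .$$
This completes the induction. ∎

### C. Proof of Lemma 3

Fact 1 gives $\alpha_t\le2\gamma$. Write $P^t=\sum_jb_t(j)W^j$, where $b_t$ is the binomial law with parameters $t,\gamma$. Then
$$b_t(j)-b_{t+1}(j)=b_{t+1}(j)\frac{(t+1)\gamma-j}{(t+1)(1-\gamma)} .$$
By Cauchy–Schwarz, the absolute values sum to at most $\sqrt{2\gamma/(t+1)}$. Since $AP^t=P^t-P^{t+1}$, the second bound follows.

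The third bound uses an interpolation argument from Pisier's theory of $K$-convexity [15]. Take $\|X\|=1$ and a real functional $Y$ of dual norm $1$. The spectrum of $P$ lies in $[1/2,1]$, so $\phi(w)=\langle Y,P^wX\rangle$ is entire.

For $\operatorname{Re}w\ge0$, Fact 1 applied to the matrices $\operatorname{Re}(e^{\mathrm i\tau}P^w)$, $\tau\in\mathbb R$, gives $|\phi(w)|\le\sqrt{N_*}$. For real $w\ge0$, the binomial series for the fractional power gives $|\phi(w)|\le2$. The three-lines theorem, in the variable $\log w$, now yields
$$|\phi(w)|\le2N_*^{|\arg w|/\pi}\qquad(\operatorname{Re}w>0).$$
Hence $|\phi|\le4$ on the disc $|w-s|\le s/\ell$, for every $s>0$. Cauchy's estimate gives $|\phi'(s)|\le4\ell/s$, and so $\alpha_t\le4\ell/t$.

For the first sum, use also $\alpha_t\le2\gamma\sqrt{N_*}e^{-\gamma\delta t}$. Split at $1/\gamma$ and $(\ell+\ln(1/\delta))/(\gamma\delta)$. The three ranges contribute at most $C$, $C\ell\ln(\ell/\delta)$ and $C$.

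For the others, $\sum_t\|A^rP^t\|\le r\sum_t\alpha_t^r$. When $r=2$, splitting at $1/\gamma$ and $\ell^2/\gamma$ gives contributions $C\gamma$, $C\gamma\ln\ell$ and $C\gamma$. When $r=3$,
$$\sum_t\alpha_t^3\le\int_0^\infty\min\{2\gamma,\sqrt{2\gamma/s}\}^3\,ds=12\gamma^2 .\qquad∎$$

### D. Proof of Theorem 2

Put $\Xi_k=X_{k+1}-PX_k$. The rows of $PX_k$ lie in $K$, and $X_{k+1}=\Pi_K[PX_k-AE_k+U_k]$. Hence
$$\|\Xi_k\|\le\Lambda(2\gamma\|E_k\|+\|U_k\|).$$
The sequence $\Delta X$ is the convolution of $(X_0,\Xi_0,\Xi_1,\dots)$ with the kernel
$$J_0=I,\qquad J_t=-AP^{t-1}\quad(t\ge1).\tag{8}$$
By (3) and Lemma 3,
$$\theta[\![E]\!]\le C\ell\ln(\ell/\delta)\big(\|X_0\|+\Lambda[\![U]\!]+2\gamma\Lambda[\![E]\!]\big).$$
For the stated $\gamma$, the last term can be absorbed on the left. This proves stability.

Projection onto a box clips each coordinate, so $\Lambda=1$. Projection onto the $\ell_1$-ball is soft thresholding at the smallest feasible level $\tau\ge0$. For $x\in K$, thresholding $x+w$ at level $\|w\|_\infty$ leaves coordinates of size at most $|x_j|$, so this level is feasible. Thus $\tau\le\|w\|_\infty$ and $\Lambda\le2$. The same argument applies to the simplex, where the projection is $(x+w-\tau\mathbf 1)_+$. ∎

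### E. Proof of Theorem 3

*Part 1.* Let $Y_0=X_0$ and $Y_{k+1}=PY_k+U_k$. Solving $X_{k+1}=PX_k-AE_k+U_k$ gives
$$\Delta X=\Delta Y-SAE+S^2\mathcal HE,\qquad \mathcal H=\sum\nolimits_{t\ge0}A^2P^tS^t.\tag{9}$$
By (3) and Lemma 3, $\theta[\![E]\!]\le[\![\Delta Y]\!]+C\gamma\ln\ell\,[\![E]\!]$. Fact 2 gives $[\![\Delta Y]\!]_F\le2(\|X_0\|_F+[\![U]\!]_F)$. Stability follows.

*Part 2.* Here let $m=\lfloor\log_4N\rfloor$, and let $W$ be the simple random walk on $\{\pm1\}^m$. It suffices to treat $\gamma=72\theta/\ln m$. Any larger step size yields the same matrix $A$ on a lazier version of this network.

*The kernel is large.* Let $|M|$ be the maximum absolute row sum. For polynomials in $W$, all rows have the same absolute sum. Write $A^2P^t=q(W)=\sum_jc_jW^j$, where
$$q(w)=\gamma^2(1-w)^2(1-\gamma+\gamma w)^t.$$
After $j$ steps, the walk is at distance exactly $j$ with probability at least $1-j^2/(2m)$. The spheres are disjoint, so
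$$|A^2P^t|\ge\sum\nolimits_j|c_j|(1-j^2/m).$$
Suppose $\gamma t\ge1$. Evaluating $q$ at $|w|=1$ with $|1-w|^2=1/(\gamma t)$ gives
$$\sum\nolimits_j|c_j|\ge\frac\gamma t(1-1/t)^{t/2}\ge\frac\gamma{2t}.$$
Also $\sum_j|c_j|j^2\le4\gamma^2((\gamma t+2)^2+\gamma t)\le40\gamma^2(\gamma t)^2$. Hence $|A^2P^t|\ge\gamma/(4t)$ for $1\le\gamma t\le(m/160)^{1/3}$, and
$$\sum\nolimits_t|A^2P^t|\ge\tfrac\gamma{12}\ln m-C\gamma.\tag{10}$$

*Prescribing the errors.* Put $H_0=-I-A$ and $H_t=A^2P^{t-1}$ for $t\ge1$. In a coordinate where $X_0=0$, (9) gives $V_{k+1}=\sum_{t\le k}H_tE_{k-t}$.

Let $B=\lceil1/\gamma\rceil$ and $p=(m^2+1)B$. Define a $p$-periodic matrix sequence by
$$\Sigma_s=-I\quad(0\le s<B),\qquad\Sigma_{-t}=\operatorname{sgn}(H_t)\quad(1\le t\le m^2B),$$
with signs taken entrywise. Use one coordinate for each pair $(v,j)$, where $v\in\{\pm1\}^m$ and $0\le j\le m^2$. In this coordinate, set $X_0=0$ and give agent $i$ the error $\rho^k\Sigma_{k-jB}(v,i)$ at time $k$.

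Fix an agent $v$ and a time $k\ge p$. Choose $j$ with $k-jB\equiv s\in[0,B)$ modulo $p$. Coordinate $(v,j)$ of this agent's innovation at time $k+1$ is
$$\rho^k\sum\nolimits_{t\le k}\rho^{-t}\big\langle H_t(v,\cdot),\Sigma_{s-t}(v,\cdot)\big\rangle .\tag{11}$$
At $\rho=1$, we estimate the sum as follows.

- The term $t=0$ is at least $1$, and the terms $1\le t\le s$ total at least $-4\gamma$.
- The next $m^2B$ terms total at least $\sum_{t=1}^{m^2B}|H_t|-s\sum_t|A^3P^t|$. The subtracted quantity is at most $36\gamma$, since the proof of the last bound in Lemma 3 also applies to $|\cdot|$.
- The remaining terms are bounded by $\sum_{t>m^2B}|H_t|\le2\gamma m2^{m/2}e^{-2m}\le\gamma$, because the spectral gap is $2/m$.

By (10), the sum is at least $1+\frac\gamma{24}\ln m=1+3\theta$ for large $m$. Now $(1-\theta)(1+3\theta)>1$ and $\sum_t|H_t|<\infty$. So for some $\rho>1$, uniformly in $k$ and $v$, (11) is at least $\rho^{k+1}/(1-\theta)$.

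*Realizing the errors by a compressor.* Add two coordinates. In the first, every agent starts at a large number $M$ and has error $-(1-\theta)^{k+1}M$. Its innovation there is $(1-\theta)^kM$. For large $M$ this covers the times $k\le p$, and we obtain
$$\|e_{i,k}\|_\infty\le(1-\theta)\|v_{i,k}\|_\infty\quad\text{for all }i,k.$$
In the second coordinate, use zero error and initial values $y(i)=\sum_{r=1}^m2^ri_r$. This is an eigenvector of $A$ with distinct entries and eigenvalue $2\gamma/m$. The innovations there are nonzero multiples of $y$.

These two coordinates identify $k$ and $i$, so all $v_{i,k}$ are distinct. Define $\mathcal Q(v_{i,k})=v_{i,k}+e_{i,k}$, and let $\mathcal Q$ be the identity elsewhere. It satisfies Assumption 3 and produces errors of size at least $\rho^k$. Finally, $d=2^m(m^2+1)+2\le4^m\le N$. ∎

### F. Proof of Theorem 4

*Compression error.* Put $b=\theta/8$, $E_k=\hat Z_{k+1}-Z_k$, $V_k=Z_k-\hat Z_k-M_k$ and $\mathcal R=(I-(1-b)S)^{-1}$. Step 3 gives $M=bS\mathcal R\Delta(Z+E)$. Since $I-bS\mathcal R=\Delta\mathcal R$,
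$$V=\Delta\mathcal R\,\Delta Z-SE-bS\Delta\mathcal RE .$$
The gains of $\mathcal R$ and $\Delta\mathcal R$ are at most $1/b$ and $2$. Identity (9) holds for $Z$, with $Y_0=0$ and $Y_{k+1}=PY_k-\eta G_k^{\rm s}$. By Lemma 3, the operator
$$\Delta\mathcal H=A^2-S\sum\nolimits_tA^3P^tS^t$$
has gain at most $40\gamma^2$. Therefore
$$[\![V]\!]\le2[\![\Delta Y]\!]+\big(1+2b+4\gamma+40\gamma^2/b\big)[\![E]\!]\le2[\![\Delta Y]\!]+(1+\theta/2)[\![E]\!].$$
Together with $[\![E]\!]\le(1-\theta)[\![V]\!]$, this proves
$$[\![E]\!]\le\frac4\theta[\![\Delta Y]\!].\tag{12}$$

By Fact 2 and (1), $[\![\Delta Y]\!]\le C\eta L_f\sqrt{dnT}$. In the maximum norm we can do better. Split $G_k^{\rm s}$ into its conditional mean and a martingale difference. The mean contributes at most $2\eta L_f\sqrt{nT}$.

Martingale differences satisfy $\mathbb E\|\sum_j\xi_j\|_r^2\le(r-1)\sum_j\mathbb E\|\xi_j\|_r^2$ for $r\ge2$ [16]. Apply this to each row with $r=2+\ln d$, ordering the terms by time and then by agent. For this $r$, the $\ell_r$ and maximum norms differ by at most a factor $e$. The kernel (8) satisfies $\sum_t\|J_t\|_F^2\le2n$, by diagonalization. So (1) gives $[\![\Delta Y]\!]\le C\eta L_f\ln(2d)\sqrt{nT}$.

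In both cases, (12) yields $[\![E]\!]_F\le C\eta L_f\sqrt{nT}\,\chi/\theta$.

*Disagreement.* We have $Z-Y=-S\sum_tAP^tS^tE$, so $\bar Z=\bar Y$ and $[\![Z-Y]\!]_F\le[\![E]\!]_F$. The matrix $P$ contracts disagreement by $1-\gamma\delta$ in the Frobenius norm. Bounding the mean part of $Y-\bar Y$ by the triangle inequality, and its martingale part by orthogonality, gives
$$\frac{[\![Z-\bar Z]\!]_F}{\sqrt{nT}}\le C\eta L_f\Big(\frac1{\gamma\delta}+\sqrt{\frac d{\gamma\delta}}+\frac\chi\theta\Big)\le C\eta L_f\Psi.\tag{13}$$

*Optimization error.* Let $y_k=\Pi_K[\bar z_k]$. Since $\bar z_k=-\eta\sum_{j<k}\bar g_j^{\rm s}$, the dual averaging inequality [13] gives, for every $x\in K$,
$$\sum_{k<T}\langle\bar g^{\rm s}_k,y_k-x\rangle\le\frac{\|x\|_2^2}{2\eta}+\frac\eta2\sum_{k<T}\|\bar g_k^{\rm s}\|_2^2 .$$
Conditional independence and (1) give $\mathbb E\|\bar g^{\rm s}_k\|_2^2\le CL_f^2(1+d/n)$. Convexity and $\|x_{i,k}-y_k\|_2\le\|z_{i,k}-\bar z_k\|_2$ give
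$$\mathbb E\langle\bar g^{\rm s}_k,y_k-x\rangle\ge\mathbb Ef^\mu(\bar x_k)-f^\mu(x)-\frac{3L_f}{\sqrt n}\mathbb E\|Z_k-\bar Z_k\|_F .$$
Take $x=(1-\epsilon)x^*$ and apply (13). The average error is at most
$$\frac{\bar R^2}{2\eta T}+C\eta L_f^2\Psi+L_f(2\mu+\epsilon\bar R).$$
The choice of $\eta$ completes the proof. ∎
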